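# Interference-Free Segment Reconstruction of Pulsed Radar Echoes with Sub-Nyquist Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a long radar record from a random demodulator is reconstructed segment by segment, echoes that straddle the segment boundaries interfere with the estimate. Existing analyses show that this interference decays as the segment grows. This paper asks whether it can be removed altogether, and how long the receiver must wait. The answer depends on the transmitted pulse in a way that the restricted isometry property (RIP) does not capture. We allow $k$ on-grid targets per pulse width, with arbitrary amplitudes and no separation. For a random phase code, plain $\ell_1$ minimization on a window is exact whenever a harmonic sum over the observed echo lengths is small, although the window matrix violates the RIP. This condition is necessary up to logarithmic factors, and it holds for most positions of the window edges. A median over nested windows then recovers every scene exactly and stably, in polynomial time, with a look-ahead that is optimal up to logarithmic factors. For a linear chirp, one pulse width of look-ahead gives a constant noise gain by a combinatorial estimator, and no smaller fixed fraction of a pulse does. For some pulses with small RIP constants, no finite look-ahead suffices.**

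## I. Introduction

The random demodulator (RD) [2] samples sparse radar echoes far below the Nyquist rate. Since the receive time may span hundreds of pulse widths, the range profile is best recovered in pieces. Zhang, Xi, Chen, Zhang and Liu [1] considered two ways of doing so.

The first takes a window of samples and solves an $\ell_1$ problem for all targets that contribute to it. They set this aside because the echoes cut off by the window give nearly or exactly dependent columns, so the restricted isometry property (RIP) fails. The second, their segment-sliding reconstruction (SegSR), keeps only complete echoes and treats the remainder as *virtual noise*. Even when the support is known, their error bound contains a term proportional to the amplitudes in the next segment, with a coefficient that decays geometrically in the segment length [1, Theorem 4].

Radar scenes have a large dynamic range, so a geometric factor need not protect a weak target. We therefore ask: *is virtual noise unavoidable, or can each target be recovered exactly from a bounded window, however strong its neighbors are? If it can, how long must the window be?*

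To our knowledge, this question has not been addressed. The streaming methods in [3], [4] carry estimates from one window to the next. Hamam and Romberg [5] prove that the effect of truncation decays exponentially for strongly convex streaming problems, which again leaves an error proportional to the size of the data. Papyan, Sulam and Elad [6] obtain coherence-based recovery under local sparsity, but their problem involves the whole record. Dragoni *et al.* [7] split a convolutional Lasso at pauses in the activity, whereas our scenes need have no pauses. Schulman and Srivastava [8] construct causal analog codes, which add redundancy and do not compress.

Let there be at most $k$ targets per pulse width. Our contributions are as follows.

(a) For phase-coded pulses, we determine up to logarithmic factors when the windowed $\ell_1$ problem set aside in [1] succeeds.

(b) From this we obtain a polynomial-time scheme with no virtual noise and no error propagation. For a random code and a record of $N$ Nyquist samples, it uses windows of $O(k\log^5N)$ low-rate samples. Every exact scheme must wait for at least $k$.

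(c) For the linear frequency modulated (LFM) pulse, we show that virtual noise can also be removed, and that stable removal takes essentially one full pulse width. We also give pulses with small RIP constants for which removal is impossible.

Section II states the problem. Section III analyzes a single window, and Section IV gives the sliding scheme. Section V treats other waveforms and lower bounds. Section VI discusses costs, and Section VII concludes. The proofs are collected in the Appendix.

*Notations*: Bold letters denote vectors and matrices, and a set used as a subscript denotes restriction. $\|\cdot\|_F$ and $\|\cdot\|_{2\to2}$ are the Frobenius and operator norms. Logarithms are natural. $C$ denotes a sufficiently large absolute constant whose value may change, and $\varepsilon\in(0,1/2)$ is a failure probability.

## II. Background and Problem Statement

### A. Signal Model

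We use the discrete-time form of the model in [1], with delays on the Nyquist grid. The pulse has complex samples $s_0,\ldots,s_{N_p-1}$ with $|s_j|\le1$, and $s_j=0$ for all other $j$. A scene $\boldsymbol\sigma$ produces the signal

$$x_t=\sum_n\sigma_ns_{t-n}.\tag{1}$$

The *echo* of delay $n$ occupies the integer interval $[n,n+N_p)$. A set of delays is *locally $k$-sparse* if it contains at most $k$ of any $N_p$ consecutive integers. A vector is locally $k$-sparse if its support is.

### B. Compressive Sampling

Let $R\ge2$ be the integer down-sampling factor, with $N_p=RM_p$ for an integer $M_p$. Put $B_m=\{(m-1)R,\ldots,mR-1\}$. The RD outputs

$$y_m=\frac1{\sqrt R}\sum_{t\in B_m}p_tx_t+e_m,\qquad m=1,\ldots,M,\tag{2}$$

where the chips $p_t$ are independent uniform signs and $\mathbf e$ is arbitrary noise. We write $\mathbf y=\mathbf A\boldsymbol\sigma+\mathbf e$ and $N=RM$. All echoes lie in the record, which is padded with zero samples, if necessary, so that it contains the windows used below.

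### C. Problem Statement

The echo of delay $n$ begins in sample $\lfloor n/R\rfloor+1$. A scheme has *look-ahead* $H$ if, for each $n$, its estimate $\hat\sigma_n$ uses no sample later than $\lfloor n/R\rfloor+1+H$. It is *exact* if it recovers every locally $k$-sparse scene when $\mathbf e=\mathbf0$. It has *noise gain* $\kappa$ if

$$|\hat\sigma_n-\sigma_n|\le\kappa\,\|\mathbf e\|_2/\sqrt{M_p}\tag{3}$$

for all $n$, all $\mathbf e$ and all such scenes. For an isolated target and a unit-modulus pulse, the matched filter has $\kappa\approx1$. No target amplitude appears on the right of (3), so this bound excludes virtual noise.

## III. Structure of Truncated Matrices and Single-Window Reconstruction

A *window* $I$ is a set of at most $4M_p$ consecutive sample indices. It covers the times $T(I)=\bigcup_{m\in I}B_m$. The *exposure* of delay $n$ is the observed length of its echo, measured in low-rate samples:

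$$w_n(I)=\frac1R\,\big|[n,n+N_p)\cap T(I)|.\tag{4}$$

The set $\Omega(I)=\{n\in\mathbb Z:w_n(I)>0\}$ is an interval of fewer than $5N_p$ delays. Let $\mathbf A_I$ be the matrix of (1)–(2) with rows $I$ and columns $\Omega(I)$, so that

$$\mathbf y_I=\mathbf A_I\boldsymbol\sigma_{\Omega(I)}+\mathbf e_I.$$

The last $R$ columns of $\mathbf A_I$ are supported on a single row. Thus $\mathbf A_I$ violates the RIP of order two, however its columns are scaled. In place of the RIP we use the norm $\|\mathbf h\|_I^2=\sum_nw_n(I)|h_n|^2$ and the inequality

$$\|\mathbf A_I\mathbf h\|_2\ge\tfrac12\|\mathbf h\|_I-\theta\|\mathbf h\|_1\quad\text{for all windows }I\text{ and all }\mathbf h\in\mathbb C^{\Omega(I)},\tag{5}$$

where $\theta\ge1$. Bounds of this form were proved for Gaussian designs in [9]. The norm $\|\cdot\|_I$ is a two-sided version of the time-weighted norm in [8].

**Theorem 1:** Inequality (5) holds with probability at least $1-\varepsilon$ in each of the following cases.

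1. The $s_j$ are independent uniform signs, independent of the chips, and
$$\theta^2=C\big(\log^4N_p+\log(M/\varepsilon)\big).$$
2. The pulse is fixed and has unit modulus, $\big|\sum_{j\in J}s_j\bar s_{j+d}\big|\le\mu$ for all intervals $J$ and all $d\ne0$, and
$$\theta^2=C\big(\log^4N_p+\log(M/\varepsilon)+\mu/R\big).$$

***Proof***: See Appendix A.

The second case includes maximal-length sequences, for which $\mu=O(\sqrt{N_p}\log N_p)$ [10].

On a window we solve the square-root Lasso [11]

$$\min_{\mathbf z}\ \|\mathbf y_I-\mathbf A_I\mathbf z\|_2+\theta\|\mathbf z\|_1,\tag{6}$$

which needs neither the sparsity nor the noise level. Its success is governed by the *load* of a set $\Gamma$ of delays,

$$\lambda_I(\Gamma)=\sum_{n\in\Gamma\cap\Omega(I)}\min\Big\{1,\frac1{w_n(I)}\Big\}.\tag{7}$$

A complete echo contributes $1/M_p$, and a barely observed echo contributes $1$. The load is an instance of the weighted sparsity of Rauhut and Ward [12]. Their sampling theorems concern independent samples of an orthonormal system and do not apply to $\mathbf A_I$.

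**Theorem 2:**

1. Suppose that (5) holds and $\lambda_I(\Gamma)\le1/(64\theta^2)$. Then, for every scene and noise, each solution $\hat{\mathbf z}$ of (6) satisfies
$$\|\hat{\mathbf z}-\boldsymbol\sigma_{\Omega(I)}\|_I\le8\|\mathbf e_I\|_2+8\theta\|\boldsymbol\sigma_{\Omega(I)\setminus\Gamma}\|_1.\tag{8}$$
If the right side is zero, then $\boldsymbol\sigma_{\Omega(I)}$ is also the unique solution of
$$\min_{\mathbf z}\|\mathbf z\|_1\quad\text{s.t.}\quad\mathbf A_I\mathbf z=\mathbf y_I.\tag{9}$$
2. For any pulse and any chips, if $\lambda_I(\Gamma)>8(1+\log|I|)$, then the columns of $\mathbf A_I$ indexed by $\Gamma\cap\Omega(I)$ are linearly dependent.

***Proof***: See Appendix B.

Problem (9) is the segmentation [1, (11)]. Under a small load it recovers all targets seen by the window, including the truncated ones. Under a large load, even a decoder that knows the support cannot determine all the amplitudes. For a random code the two thresholds differ only by logarithmic factors.

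As an example, let each delay be occupied with probability $q$, as in the simulations of [1], and let $|I|=M_p$. Each exposure $i/R$, $1\le i\le N_p$, occurs at most twice, so the mean load is at most $2qR(1+\log M_p)$. By Markov's inequality, if (5) holds and there is no noise, then (9) is exact with probability at least $1-128\theta^2qR(1+\log M_p)$.

## IV. Interference-Free Sliding Reconstruction Scheme

Any fixed window can be defeated by placing targets next to its edge. However, a target can be close to only a few of many different edges. We therefore solve (6) on nested windows and take a median.

Fix an integer $D\le M_p$. The $l$-th segment consists of the delays

$$\Delta_l=\{n:(l-1)DR\le n<lDR\},$$

and its windows are

$$I_{l,j}=\{(l-1)D+1-j,\ \ldots,\ (l+1)D+j\},\qquad j=1,\ldots,D.\tag{10}$$

The largest of these, $I_l=I_{l,D}$, contains $4D$ samples.

**Algorithm 1. Median of Nested Windows**

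**Input:** $\mathbf y_{I_l}$, $D$, $\theta$

**Output:** Estimate $\hat{\boldsymbol\sigma}_{\Delta_l}$

**Steps:**

1) For $j=1,\ldots,D$, solve (6) on $I_{l,j}$ to obtain $\hat{\mathbf z}^{(j)}$.
2) For $n\in\Delta_l$, let $\hat\sigma_n$ be a median of $\hat z_n^{(1)},\ldots,\hat z_n^{(D)}$, taken separately for the real and imaginary parts.

**Theorem 3:** Suppose that (5) holds and

$$1280\,\theta^2k\,(2+\log D)\le D\le M_p.\tag{11}$$

Then, for every segment, every scene, every noise vector and every locally $k$-sparse set $\Gamma$, Algorithm 1 satisfies

$$\|\hat{\boldsymbol\sigma}_{\Delta_l}-\boldsymbol\sigma_{\Delta_l}\|_2\le\frac{14}{\sqrt D}\Big(\|\mathbf e_{I_l}\|_2+\theta\|\boldsymbol\sigma_{\Omega(I_l)\setminus\Gamma}\|_1\Big).\tag{12}$$

In particular, the scheme is exact, has look-ahead less than $3D$, and has noise gain at most $14\sqrt{M_p/D}$.

***Proof***: See Appendix C.

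In contrast to [1, Theorem 4], the bound (12) does not assume a known support and has neither a forward nor a backward interference term. The amplitudes on $\Gamma$ do not appear in it. For a locally $k$-sparse scene, the error is at most 28 times the root-mean-square noise in $I_l$.

For a random code and $\varepsilon\ge1/N$, the first inequality in (11) is met by some $D=O(k\log^5N)$. When $M_p$ is much larger than this, a target is recovered exactly while most of its own echo has yet to arrive.

## V. Effects of the Waveform on the Required Look-Ahead

### A. The LFM Pulse

Consider the complex baseband chirp

$$s_j=\exp\big(\mathrm i\pi(j-N_p/2)^2/N_p\big),\qquad0\le j<N_p,\tag{13}$$

whose real part is used in the simulations of [1]. A truncated chirp occupies only part of the band. Hence neighboring truncated echoes remain highly correlated even when they are long, and the method of Section III does not apply.

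We instead estimate one amplitude at a time, without requiring stable recovery of the truncated neighbors. Let $W_n=\{m:B_m\subset[n,n+N_p)\}$ be the set of samples lying within the echo of delay $n$. Define $\hat\sigma_n$ as the $n$-th entry of any solution of

$$\min_{\mathbf z}\|\mathbf y_{W_n}-\mathbf A_{W_n}\mathbf z\|_2\quad\text{s.t.}\quad\mathbf z\text{ is locally }k\text{-sparse}.\tag{14}$$

**Theorem 4:** For the pulse (13), the following hold with probability at least $1-\varepsilon$, simultaneously for all delays $n$ whose echoes lie in the record and all locally $k$-sparse scenes.

1. If $M_p\ge Ck\log(N/\varepsilon)$ and $N_p\ge Ck^2\log(N/\varepsilon)$, then $\hat\sigma_n=\sigma_n$ whenever $\mathbf e_{W_n}=\mathbf0$.
2. If $M_p\ge Ck^2\log(N/\varepsilon)$ and $N_p\ge Ck^4\log(N/\varepsilon)$, then for every noise vector
$$|\hat\sigma_n-\sigma_n|\le23\,\|\mathbf e_{W_n}\|_2/\sqrt{M_p}.\tag{15}$$

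***Proof***: See Appendix D.

Up to the constant, (15) is the worst-case accuracy of a matched filter for an isolated target, and it uses only samples that this filter would use. It holds with arbitrarily strong and tightly clustered neighbors.

### B. Limits on the Look-Ahead

The following bounds allow the decoder to use the entire past and unlimited computation. The record is assumed long enough to contain the scenes constructed in the proof.

**Theorem 5:** For every chip sequence, the following hold.

1. For any pulse, an exact scheme has look-ahead at least $k$.
2. For the pulse (13), let $0<\rho<1$ and $K_0=1+\lceil2\rho^{-2}\log N_p\rceil$. Suppose that $k\ge K_0$ and $K_0+R\le\rho N_p/2$. Then every scheme with look-ahead at most $(1-\rho)M_p$ has noise gain $\kappa\ge\sqrt{M_p/K_0^3}$.
3. Let $k\ge2$ and $\mathbf s=(a\mathbf u,\mathbf u)$, where $0<a<1$ and $\mathbf u$ is a sign sequence of length $N_p/2$. For every fixed look-ahead, the noise gain grows at least exponentially with the record length. Moreover, no scheme that uses only samples within a bounded distance of each echo is exact on all records.

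***Proof***: See Appendix E.

Part 1 shows that the look-ahead in Theorem 3 is optimal up to logarithmic factors for a random code. Part 2 shows that shortening the look-ahead in Theorem 4 by any fixed fraction forfeits the integration gain $\sqrt{M_p}$, up to logarithmic factors.

In part 3, $\mathbf s$ is $\mathbf u$ passed through a filter whose gain lies in $[1-a,1+a]$. If $\mathbf u$ is random, the two applications of Lemma 1 in Appendix A, with $\delta=a$, show that the normalized SegSR sub-matrices spanning a fixed number of pulses have order-$k$ RIP constant $O(a)$ once $M_p\gg k\theta^2/a^4$. A small RIP constant therefore does not decide whether virtual noise can be removed.

## VI. Storage and Computational Costs

### A. Storage

Algorithm 1 needs $4D$ samples, the corresponding chips and the pulse. A product with $\mathbf A_I$ or its adjoint is a convolution combined with sign changes and block sums, so the matrix need not be stored. The median step holds $D$ vectors of length $DR$. No state passes between segments, which may be processed in any order.

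### B. Computation

Algorithm 1 solves $D$ second-order cone programs per segment, each with $O(N_p)$ variables. The number of programs can be reduced by sampling. If the constant in (11) is doubled, Appendix C shows that at most $1/8$ of the windows violate the load condition. Draw $r$ windows uniformly and independently of each other and of the scene. By Hoeffding's inequality, at least $3r/4$ of them satisfy the condition with probability at least $1-e^{-r/32}$. Their median then obeys (12).

In contrast, (14) is a search over supports. Theorem 4 describes what the samples determine and does not give a polynomial-time method.

## VII. Conclusions and Discussions

Whether virtual noise can be removed depends on the pulse.

1) For a random phase code, convex programming removes it with a look-ahead nearly linear in the local sparsity.
2) For the LFM pulse, it can be removed with a constant noise gain after one pulse width, and not substantially earlier.
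3) For some pulses with small RIP constants, it cannot be removed.

The constants are not optimized and do not cover the numerical parameters of [1], and no simulations are reported. As in [1], delays lie on the grid and Doppler shifts are ignored. Theorem 4 concerns the complex chirp. Its extension to the real chirp, an efficient decoder, and the best powers of $k$ in its second part are left open.

## Appendix

### A. Proof of Theorem 1

We use the following form of a theorem of Krahmer, Mendelson and Rauhut [13, Theorem 3.1]. Let $\boldsymbol\xi$ have independent uniform signs. Let $\mathcal V$ be a set of matrices with Frobenius norms at most $r$, operator norms at most $1$, and Talagrand functional $\gamma_2(\mathcal V,\|\cdot\|_{2\to2})\le\gamma$. Then, for $\tau>0$ and absolute constants $c_1,c_2>0$,

$$\Pr\Big\{\sup_{\mathbf V\in\mathcal V}\big|\|\mathbf V\boldsymbol\xi\|_2^2-\|\mathbf V\|_F^2\big|\ge c_1(\gamma^2+\gamma r+r)+\tau\Big\}\le2\exp\Big(-c_2\min\Big\{\frac{\tau^2}{(\gamma+r)^2},\tau\Big\}\Big).\tag{A.1}$$

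The next lemma combines (A.1) with the covering argument used in [13] and a dyadic decomposition.

**Lemma 1:** Let $\mathbf h\mapsto\mathbf V(\mathbf h)$ be a linear map from $\mathbb C^d$ to matrices. Suppose that $\|\mathbf V(\mathbf h)\|_{2\to2}\le\max_{i\le\nu}|\langle\mathbf u_i,\mathbf h\rangle|$, where $\|\mathbf u_i\|_\infty\le1$ and $\nu\ge\max\{d,3\}$. Let $0<\delta<1$. With probability at least $1-\varepsilon$, for all $\mathbf h$,

$$\big|\|\mathbf V(\mathbf h)\boldsymbol\xi\|_2-\|\mathbf V(\mathbf h)\|_F\big|\le\delta\|\mathbf V(\mathbf h)\|_F+\frac C\delta\Big(\log^2\nu+\sqrt{\log(1/\varepsilon)}\Big)\|\mathbf h\|_1.$$

***Proof***: Let $\mathcal N(\eta)$ be the covering number of the unit $\ell_1$ ball at radius $\eta\le1$ in the seminorm $\max_i|\langle\mathbf u_i,\cdot\rangle|$. This seminorm is at most the $\ell_1$ norm, so a volume comparison gives $\log\mathcal N(\eta)\le2d\log(1+2/\eta)$.

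For a second bound we use Maurey's method. Each point of the ball is the mean of a random vector whose values are zero or a coordinate vector times $\pm\sqrt2$ or $\pm\mathrm i\sqrt2$. By Hoeffding's inequality, the average of $q$ independent copies is at expected distance at most $C\sqrt{(\log\nu)/q}$ from that point. There are at most $(4d+1)^q$ such averages, so $\log\mathcal N(\eta)\le C\eta^{-2}\log^2\nu$.

Use the first bound for $\eta<1/\nu$ and the second otherwise in Dudley's integral [13, (2.1)]. Passing to a subset at most doubles the covering radius. Hence every set

$$\mathcal V_r=\{\mathbf V(\mathbf h):\|\mathbf h\|_1\le1,\ \|\mathbf V(\mathbf h)\|_F\le r\}$$

has $\gamma_2\le\gamma:=C\log^2\nu$. Its operator norms are at most $1$.

Put $r_0=C\delta^{-1}(\gamma+\sqrt{\log(1/\varepsilon)})$ and $r_i=2^ir_0$. By (A.1) with $\tau=\delta r_i^2/8$, the supremum over $\mathcal V_{r_i}$ is at most $\delta r_i^2/4$, except with probability $2\exp(-c_2\delta^2r_i^2/256)$. These probabilities sum over $i\ge0$ to at most $\varepsilon$.

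Outside these events, let $\|\mathbf h\|_1=1$ and $\mathbf V=\mathbf V(\mathbf h)$. If $\|\mathbf V\|_F\le r_0$, then both $\|\mathbf V\|_F$ and $\|\mathbf V\boldsymbol\xi\|_2$ are at most $2r_0$. Otherwise $r_i/2<\|\mathbf V\|_F\le r_i$ for some $i$, and

$$\big|\|\mathbf V\boldsymbol\xi\|_2^2-\|\mathbf V\|_F^2\big|\le\delta\|\mathbf V\|_F^2.$$

The claim follows in both cases, and extends to all $\mathbf h$ by homogeneity. ■

**Proof of Theorem 1:** Fix a window $I$, and let $\mathbf x$ be the restriction to $T(I)$ of the signal (1) generated by $\mathbf h$. We apply Lemma 1 with $\delta=1/4$, $\nu=5N_p$ and failure probability $\varepsilon/(2M^2)$. Put $\theta_0=C(\log^2N_p+\sqrt{\log(M/\varepsilon)})$.

First condition on the pulse. We have $\mathbf A_I\mathbf h=\mathbf V(\mathbf h)\mathbf p$, where row $m$ of $\mathbf V(\mathbf h)$ equals $R^{-1/2}\mathbf x$ on $B_m$ and zero elsewhere. The rows have disjoint supports, so the operator norm is at most $\max_t|x_t|$. Each $x_t$ is a linear form in $\mathbf h$ with coefficients of modulus at most $1$. Lemma 1 gives

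$$\|\mathbf A_I\mathbf h\|_2\ge\tfrac34R^{-1/2}\|\mathbf x\|_2-\theta_0\|\mathbf h\|_1.\tag{A.2}$$

In case 1, write $\mathbf x=\mathbf V'(\mathbf h)\mathbf s$, where $V'(\mathbf h)_{t,j}=h_{t-j}$ for $t\in T(I)$ and $0\le j<N_p$. This is a sub-matrix of the circulant of order $|\Omega(I)|$ generated by $\mathbf h$. Its operator norm is therefore at most the largest modulus of the unnormalized discrete Fourier transform of $\mathbf h$. Each $h_n$ occurs $Rw_n(I)$ times, so $\|\mathbf V'(\mathbf h)\|_F=\sqrt R\|\mathbf h\|_I$. Lemma 1 gives

$$R^{-1/2}\|\mathbf x\|_2\ge\tfrac34\|\mathbf h\|_I-\theta_0\|\mathbf h\|_1.$$

In case 2, expanding the square gives $\|\mathbf x\|_2^2\ge R\|\mathbf h\|_I^2-\mu\|\mathbf h\|_1^2$, and hence

$$R^{-1/2}\|\mathbf x\|_2\ge\|\mathbf h\|_I-\sqrt{\mu/R}\,\|\mathbf h\|_1.$$

Substitute either bound into (A.2), note that $9/16>1/2$, and take a union bound over at most $M^2$ windows. ■

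### B. Proof of Theorem 2

Restrict $\boldsymbol\sigma$ and $\Gamma$ to $\Omega(I)$.

*Part 1.* Let $\hat{\mathbf z}$ be any vector whose objective value in (6) is at most that of $\boldsymbol\sigma$, and put $\mathbf h=\hat{\mathbf z}-\boldsymbol\sigma$. By the triangle inequality,

$$\begin{aligned}\|\mathbf A_I\mathbf h\|_2&\le2\|\mathbf e_I\|_2+\theta\big(\|\boldsymbol\sigma\|_1-\|\hat{\mathbf z}\|_1\big)\\&\le2\|\mathbf e_I\|_2+\theta\big(2\|\mathbf h_\Gamma\|_1-\|\mathbf h\|_1+2\|\boldsymbol\sigma_{\Omega(I)\setminus\Gamma}\|_1\big).\end{aligned}\tag{B.1}$$

Since $\lambda_I(\Gamma)<1$, every term of (7) equals $1/w_n(I)$. The Cauchy–Schwarz inequality gives

$$\|\mathbf h_\Gamma\|_1\le\sqrt{\lambda_I(\Gamma)}\,\|\mathbf h\|_I\le\|\mathbf h\|_I/(8\theta).$$

When (B.1) is combined with (5), the terms $\theta\|\mathbf h\|_1$ cancel, leaving

$$\tfrac14\|\mathbf h\|_I\le2\|\mathbf e_I\|_2+2\theta\|\boldsymbol\sigma_{\Omega(I)\setminus\Gamma}\|_1.$$

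This proves (8). If $\mathbf e_I=\mathbf0$, every solution of (9) is an admissible $\hat{\mathbf z}$. Uniqueness follows because $\|\cdot\|_I$ is a norm on $\mathbb C^{\Omega(I)}$.

*Part 2.* Suppose that the columns are independent, so $|\Gamma|\le|I|$. We claim that, for every integer $j\ge1$, at most $4j$ delays in $\Gamma$ have exposure at most $j$.

For $j\ge M_p$ this follows from $|I|\le4M_p$. For $j<M_p$, such an echo is not contained in $T(I)$. Its observed part is then an initial or final piece of $T(I)$, so its column is supported on the first $j$ or the last $j$ rows. At most $2j$ such columns can be independent.

Consequently the $i$-th smallest exposure $w$ satisfies $\lceil w\rceil\ge i/4$. Since $\min\{1,1/w\}\le2/\lceil w\rceil$, we obtain

$$\lambda_I(\Gamma)\le\sum_{i\le|I|}\frac8i\le8(1+\log|I|).\qquad■$$

### C. Proof of Theorem 3

Fix $n\in\Omega(I_l)$, and let $j_0$ be the first $j$ with $w_n(I_{l,j})>0$. Suppose that the echo meets $T(I_{l,j})$ and is not contained in $T(I_{l,j+1})$. Then it covers one of the two added blocks, so its exposure increases by at least $1$. Once the echo is contained in the window, its exposure is $M_p\ge D$. Hence $w_n(I_{l,j_0+i})\ge i$.

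The total contribution of $n$ to the $D$ loads is therefore at most $1+\sum_{1\le i<D}1/i\le2+\log D$. As $|\Gamma\cap\Omega(I_l)|\le5k$,

$$\sum_{j=1}^D\lambda_{I_{l,j}}(\Gamma)\le5k(2+\log D).\tag{C.1}$$

By (11), at most $320\theta^2k(2+\log D)\le D/4$ of the loads exceed $1/(64\theta^2)$. Let $G$ be the set of the remaining indices $j$, and let $\eta$ be the expression in parentheses in (12). Every $n\in\Delta_l$ has exposure at least $D$ in each window (10). Thus (8) gives

$$\|\hat{\mathbf z}^{(j)}_{\Delta_l}-\boldsymbol\sigma_{\Delta_l}\|_2\le8\eta/\sqrt D,\qquad j\in G.$$

In each real coordinate, at least $D/2$ estimates are at least as far from the true value as the median is. At least $|G|-D/2\ge|G|/3$ of these have indices in $G$. The squared error of the median is thus at most three times the mean squared error over $G$. Summing over the coordinates and using $8\sqrt3<14$ proves (12). The remaining assertions follow from (10) and the choice $\Gamma=\operatorname{supp}\boldsymbol\sigma$. ■

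### D. Proof of Theorem 4

Put $L=N_p$ and $K=4k$. Shift the time origin so that the delay of interest is $0$. Only delays in $(-L,L)$ affect the times $0\le t<L$, and a difference $\mathbf h$ of two locally $k$-sparse vectors has at most $K$ nonzero entries there.

Let $\mathbf x$ be the signal generated by $\mathbf h$, and put $\omega=e^{-2\pi\mathrm i/L}$. Expanding the square in (13) gives $|x_t|=|z_t|$, where

$$z_t=\sum_{t-L<n\le t}g_n\omega^{tn},\tag{D.1}$$

and $g_n$ is $h_n$ times a unit-modulus factor that depends only on $n$.

On $[0,L)$ the term $n=0$ is always present. Every other term switches on or off exactly once, between times $f_n-1$ and $f_n$, where $f_n=n\bmod L$. Thus *the switching time of a term equals its frequency*. Terms present at the same time have distinct frequencies.

Terms with frequencies near $0$ therefore switch near the ends of $[0,L)$, and all other terms can be removed by a filter that passes frequency $0$. The next lemma makes this precise. Annihilating filters on undisturbed stretches of a signal also underlie ProSparse [14], and the last step is the uncertainty argument of Donoho and Stark [15].

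**Lemma 2:** Let $E$ be a union of at most $b$ intervals, each with at most $R$ points. If $4K(b+K+1)(R+16K^2)\le L$, then

$$\sum_{t\in[0,L)\setminus E}|x_t|^2\ge\frac L2|h_0|^2.$$

***Proof***: Let $J$ be the set of integers in $[L/(16K),\,L-L/(16K)]$. Call a nonzero term *far* if $f_n\in J$, and *near* otherwise. A near term is either present throughout $J$ or absent throughout $J$.

Put $q=8K$. Every far frequency $f$ satisfies $\sin(\pi f/L)\ge1/q$. Define

$$F(\phi)=\prod_{f\text{ far}}\left(1-\frac{\sin^2\phi}{\sin^2(\pi f/L)}\right)\left(\frac{\sin q\phi}{q\sin\phi}\right)^2.\tag{D.2}$$

Then $F(0)=1$, and $F(\pi f/L)=0$ for every far $f$.

Moreover, $|F|\le1$. To see this, consider the two factors belonging to one $f$. If $\sin^2\phi\le\sin^2(\pi f/L)$, both lie in $[0,1]$. Otherwise their product has modulus at most $1/(q^2\sin^2(\pi f/L))\le1$.

Each such pair is a trigonometric polynomial of degree $q$ in $2\phi$. Hence $F(\phi)=\sum_{|r|\le Q}a_re^{-2\mathrm ir\phi}$ with $Q=8K^2$.

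Call $t$ *clean* if $[t-Q,t+Q]$ lies in $J\setminus E$ and contains no far switching time. The number of times in $[0,L)$ that are not clean is at most

$$\frac L{8K}+(K+1)(2Q+1)+b(R+2Q)\le\frac L{2K}.$$

At a clean time, the terms present in (D.1) do not change over the length of the filter, so

$$\sum_{|r|\le Q}a_rz_{t+r}=\tilde z_t:=\sum_{\substack{n\text{ near}\\\text{present on }J}}c_n\omega^{tn},\qquad c_n=g_nF(\pi f_n/L).$$

The sum defining $\tilde z_t$ has at most $K$ terms, with distinct frequencies, and $\|\mathbf c\|_2\ge|h_0|$. Therefore $\sum_{t=0}^{L-1}|\tilde z_t|^2=L\|\mathbf c\|_2^2$ and $|\tilde z_t|^2\le K\|\mathbf c\|_2^2$ for every $t$. It follows that

$$\sum_{t\text{ clean}}|\tilde z_t|^2\ge\frac L2|h_0|^2.$$

At clean times, the filter output is unchanged if $\mathbf z$ is set to zero outside $J\setminus E$. Since $|F|\le1$, Parseval's identity bounds the last sum by $\sum_{t\in J\setminus E}|z_t|^2$. ■

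We now pass to the low-rate samples. The interfering amplitudes are unbounded, so we count large samples instead of estimating their energy. This is the small-ball method [16], used here with the symmetrization of Vapnik and Chervonenkis [17].

Let $W$ be the window of the delay of interest. For $\tau>0$, define

$$v_m=\frac1R\sum_{t\in B_m}|x_t|^2,\qquad U=\{m\in W:v_m\ge\tau\},\qquad X=\big|\{m\in U:|(\mathbf A_W\mathbf h)_m|^2\ge\tau/4\}\big|.$$

**Lemma 3:** Let $|W|\ge K$ and $b_0=\lceil CK\log(N/\varepsilon)\rceil$. With probability at least $1-\varepsilon/N$, every $K$-sparse $\mathbf h\in\mathbb C^{\Omega(W)}$ and every $\tau>0$ with $|U|\ge b_0$ satisfy $X\ge|U|/16$.

***Proof***: The set $U$ does not depend on the chips. Let $X'$ be the count $X$ for an independent chip sequence $\mathbf p'$.

For fixed $\mathbf h$, the samples are independent, with second absolute moments $v_m$ and fourth absolute moments at most $3v_m^2$. By the Paley–Zygmund inequality, each $m\in U$ is counted in $X'$ with probability at least $3/16$. If $|U|\ge b_0$, Hoeffding's inequality gives $X'\ge|U|/8$ with probability at least $1/2$. Hence the failure probability of the lemma is at most

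$$2\Pr\{\text{some }(\mathbf h,\tau)\text{ has }|U|\ge b_0\text{ and }X'-X\ge|U|/16\}.\tag{D.3}$$

Exchange $\mathbf p$ and $\mathbf p'$ on each block independently with probability $1/2$. This preserves their joint law. Conditionally on the original sequences, $X'-X$ becomes $\sum_{m\in U}\xi_md_m$, where the $\xi_m$ are independent uniform signs and $d_m\in\{-1,0,1\}$. For fixed $(U,\mathbf d)$, this sum is at least $|U|/16$ with probability at most $e^{-|U|/512}$.

It remains to count the pairs $(U,\mathbf d)$. There are at most $(2L)^K$ choices of $K$ delays containing the support. For each choice, the pair is determined by the signs of $3|W|$ real polynomials of degree at most two in $2K+1$ real variables.

By Warren's theorem [18], in the form given in [19], $r\ge n$ polynomials of degree at most $d$ in $n$ real variables have at most $(8edr/n)^n$ sign patterns in $\{-1,0,1\}^r$. Thus (D.3) is at most

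$$2(2L)^K(48eM_p)^{2K+1}e^{-b_0/512}\le\varepsilon/N.\qquad■$$

**Proof of Theorem 4:** With probability at least $1-\varepsilon$, Lemma 3 holds for all of the at most $N$ delays. Let $\mathbf h$ be the difference between a solution of (14) and the scene. Then $\|\mathbf A_W\mathbf h\|_2\le2\|\mathbf e_W\|_2$.

*Part 1.* Suppose that $h_0\ne0$. Since $|W|\ge M_p-1$, the hypotheses ensure that $W$ contains $b_0+K$ disjoint groups of $\lceil K/R\rceil$ consecutive blocks. At least $b_0$ groups contain no switching time.

On such a group, (D.1) is a nontrivial sum of at most $K$ distinct exponentials. By the Vandermonde determinant, it cannot vanish at $K$ consecutive times. Hence $|U|\ge b_0$ for small $\tau$, and Lemma 3 gives $\mathbf A_W\mathbf h\ne\mathbf0$. This is impossible when $\mathbf e_W=\mathbf0$.

*Part 2.* Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the ordered values of $v_m$, $m\in W$. Lemma 3 implies $X\ge(|U|-b_0)_+/16$ for every $\tau$. Therefore

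$$\|\mathbf A_W\mathbf h\|_2^2\ge\frac14\int_0^\infty X\,d\tau\ge\frac1{64}\int_0^\infty(|U|-b_0)_+\,d\tau=\frac1{64}\sum_{i>b_0}v_{(i)}.$$

Let $E$ consist of the $b_0$ blocks with the largest $v_m$ and the at most two partial blocks at the ends of $[0,L)$. The hypotheses of part 2 imply the condition of Lemma 2 with $b=b_0+2$. Hence

$$\|\mathbf A_W\mathbf h\|_2^2\ge M_p|h_0|^2/128.$$

Since $2\sqrt{128}<23$, (15) follows. ■

### E. Proof of Theorem 5

Place the time origin at the start of a block, which we number $1$. For any chips, the Cauchy–Schwarz inequality gives

$$|(\mathbf A\mathbf h)_m|^2\le\sum_{t\in B_m}|x_t|^2.\tag{E.1}$$

Let $O$ be the set of samples available for estimating $h_n$. The scene $\mathbf h$, with noise equal to $-\mathbf A\mathbf h$ on $O$ and zero elsewhere, gives the same data on $O$ as the empty scene without noise. Thus (3) forces

$$\kappa\,\|(\mathbf A\mathbf h)_O\|_2\ge\sqrt{M_p}\,|h_n|\tag{E.2}$$

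for every locally $k$-sparse $\mathbf h$.

*Part 1.* There is a nonzero $\mathbf h$ supported on $\{0,\ldots,2k-1\}$ whose samples $1,\ldots,2k-1$ vanish, since these are only $2k-1$ linear conditions. All earlier samples vanish as well. Write $\mathbf h$ as the difference of two $k$-sparse scenes. They differ at a delay whose echo begins no later than sample $\lceil2k/R\rceil\le k$. A look-ahead of $k-1$ cannot distinguish them.

*Part 2.* Put $t_0=(1-\rho/4)L$. In (D.1), choose

$$g_n=2^{-(K_0-1)}\binom{K_0-1}{n}e^{2\pi\mathrm it_0n/L},\qquad0\le n<K_0.$$

Then $\|\mathbf h\|_1=1$, so some $n$ has $|h_n|\ge1/K_0$. The samples available for this $n$ involve only times $t<K_0+R+(1-\rho)L\le(1-\rho/2)L$.

We have $x_t=0$ for $t<0$, and $|x_t|\le1$ for $0\le t<K_0-1$. For $K_0-1\le t\le(1-\rho/2)L$, the binomial theorem gives

$$|x_t|^2=\Big|\cos\frac{\pi(t-t_0)}L\Big|^{2(K_0-1)}\le\Big(\cos\frac{\pi\rho}4\Big)^{2(K_0-1)}\le e^{-\rho^2(K_0-1)/2}\le\frac1L.$$

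By (E.1), $\|(\mathbf A\mathbf h)_O\|_2^2\le K_0$. Now (E.2) gives the claim.

*Part 3.* Put $d=N_p/2$, and set $h_{jd}=(-a)^{-j}$ for $0\le j\le r$, with all other entries zero. This scene is locally $2$-sparse.

For $1\le j\le r$, the copy of $\mathbf u$ starting at time $jd$ has coefficient $ah_{jd}+h_{(j-1)d}=0$. Hence $\mathbf x$ vanishes on $[d,(r+1)d)$. No window inside this interval distinguishes $\mathbf h$ from the empty scene. Since $r$ is arbitrary, this proves the last assertion.

The energy of $\mathbf x$ before time $(r+1)d$ is $a^2d$. For a look-ahead $H$, (E.1) and (E.2) therefore give

$$\kappa\ge a^{-j-1}\sqrt{M_p/d}$$

for every $j\ge0$ with $jd+(H+1)R\le(r+1)d$. Both $r$ and $j$ can be taken to grow linearly with the record length. ■
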